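# Solving Ill-Conditioned Systems of Quadratic Equations via Multiscale Exponential-type Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a rank $r$ matrix $X\in\mathbb R^{n\times r}$ from $m$ Gaussian measurements $y_i=a_i^\top XX^\top a_i$ by gradient descent on a weighted least squares loss. Huang and Xu introduced weights of the form $e^{-y_i/2\tau}$ to damp the large measurements. We show that, for small $\tau$, these weights act as a preconditioner. Let $\kappa$ be the condition number of $XX^\top$. Given enough measurements, one exponential reduces the dependence of the iteration count on $\kappa$ from linear to $\sqrt\kappa$. A sum of $O(r)$ exponentials, computed from the $y_i$ alone, removes it. For each fixed rank, every spectrum and every $m\ge Cnr$, we determine up to constant factors the smallest Hessian condition number that nonnegative weights can produce. For $r=2$ it is $\max\{1,\kappa n^2/m^2\}$. Our weights attain this optimum, and gradient descent with a constant step size converges at the corresponding rate.

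## 1. Introduction

### 1.1. Problem setup

Suppose that an unknown matrix $X\in\mathbb R^{n\times r}$ of rank $r$ is observed through
$$y_i=\|a_i^\top X\|^2,\qquad i=1,\dots,m,$$
where the $a_i$ are independent $\mathcal N(0,I_n)$ vectors. Let $\sigma_1\ge\dots\ge\sigma_r>0$ be the nonzero eigenvalues of $M=XX^\top$, and put $\kappa=\sigma_1/\sigma_r$. Given weights $w_i\ge0$, one can look for $X$, up to a right orthogonal factor, by the iteration
$$U_{k+1}=U_k-\mu\nabla f_w(U_k),\qquad f_w(U)=\frac14\sum_{i=1}^m w_i\big(\|a_i^\top U\|^2-y_i\big)^2. \tag{1}$$
The exponential-type gradient descent of Huang and Xu [1] is the case $w_i=m^{-1}\exp(-y_i/\alpha\bar y)$, where $\bar y$ is the mean of the $y_i$. They take $\alpha\ge20$ and report that its value makes little difference.

The local speed of (1) is governed by the condition number $K(w)$ of the Hessian of $f_w$ at $X$, in the directions orthogonal to the solution set. For equal weights, $K(w)$ grows linearly in $\kappa$. This ill-conditioning comes from the factorization, and it is normally treated by rescaling the unknowns. In this paper we ask: *how much of it can be removed by weighting the equations?*

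### 1.2. Related work

#### 1.2.1. Low rank matrix recovery

Convex programming recovers $M$ from $O(nr)$ quadratic measurements [2, 3]. Gradient descent with equal weights was analyzed in [4]. Li, Ma, Chen and Chi [5] proved that it reaches accuracy $\epsilon$ in $O((r\kappa+\log n)^2\log\frac1\epsilon)$ steps when $m\ge Cnr^3(r+\sqrt\kappa)\kappa^3\log n$. Cheng [6] recently described its Hessian modulo rotations. The subgradient method of [7] needs $O(r\kappa\log\frac1\epsilon)$ steps locally.

Rates independent of $\kappa$ are obtained by multiplying the search direction by $(U^\top U)^{-1}$; see [8, 9] for matrix sensing. For quadratic measurements, the scaled subgradient method of Tong, Ma and Chi [10] needs $O(r\log\frac1\epsilon)$ steps locally.

We take the form of the weights from [1], but not its convergence analysis. The proof of Proposition 5.4 in the arXiv version of [1] uses the inequality $a_i^\top XX^\top a_i\ge\sigma_r\|a_i\|^2$, which is false for $r<n$.

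#### 1.2.2. Phase retrieval

For $r=1$, truncation and reweighting are used to reduce the sample size and improve the landscape [11, 12, 13]. Exponential functions of the data appear in the spectral initializations of [14, 15], and the method of [16] uses the smallest measurements. Here $\kappa=1$, so our question does not arise.

#### 1.2.3. Row scaling

Minimizing $K(w)$ is the problem of optimally scaling the rows of the Jacobian at $X$. Algorithms that scale a given matrix are developed in [17, 18]. Our Jacobian depends on the unknown $X$, and we want both the optimal value and weights that can be computed without knowing $X$.

### 1.3. Our contribution

The answer is expressed by the number
$$\Gamma=\max\Big\{1,\ \max_{1\le k<r}\Big(\frac{n^2}{m^2}\cdot\frac{\sigma_1\cdots\sigma_k}{\sigma_r^k}\Big)^{1/k}\Big\}. \tag{2}$$
For $m\ge Cnr$, the following statements hold with high probability.

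- Every choice of nonnegative weights, even one made with knowledge of $X$, has $K(w)\ge\Gamma/(256r)$.
- An explicit sum of $O(r)$ exponentials, computed from $y_1,\dots,y_m$, has $K(w)\le Cr^4\Gamma$. After a spectral initialization, iteration (1) with these weights and $\mu=c/r$ needs $O(r^4\Gamma\log\frac1\epsilon)$ steps. It needs only $O(r\log\frac1\epsilon)$ steps if $m\ge Cnr\det(I+M/\sigma_r)^{1/2}$.
- For fixed $r$, the best single exponential has $K(w)$ of order $\max\{\Gamma,\sqrt\kappa\}$. The value $\sqrt\kappa$ is reached at $\alpha$ of order $\kappa^{-1/2}$. We also determine the best sum of $p$ exponentials for every $p$.

The mechanism is as follows. The weight $e^{-y/2\tau}$ turns the standard Gaussian distribution into the Gaussian distribution with covariance $(I+M/\tau)^{-1}$. After normalization, the directions associated with an eigenvalue $\sigma$ then have curvature at least $\sigma\tau/(\sigma+\tau)^2$. Thus each scale $\tau$ serves the eigenvalues near it, much as a shift does in the alternating direction implicit method [19]. The price is that only about $m\det(I+M/\tau)^{-1/2}$ equations remain effective.

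As far as we know, these are the first bounds sublinear in $\kappa$ for this problem that use constant-step gradient descent without momentum or a matrix preconditioner. Our upper and lower bounds differ by a power of $r$, and we treat only exact measurements. The lower bound does not apply to methods such as [10], which rescale the unknowns and can need fewer measurements.

### 1.4. Organization

Section 2 collects notation and probabilistic tools. Section 3 describes the algorithm, and Section 4 states the results. They are proved in Section 5 and illustrated in Section 6. The Appendix contains the analysis of the initialization and of the trajectory.

## 2. Preliminaries

### 2.1. Notations

We assume $r\le n/2$. The letters $C,c$ denote positive absolute constants that may change from line to line, while numbered constants stay fixed. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm.

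Without loss of generality, $X=(\sqrt{\sigma_1}v_1,\dots,\sqrt{\sigma_r}v_r)$ with orthonormal $v_j$. Let $P$ be the projection onto their span, let $P^\perp=I-P$, and let $e_1,\dots,e_r$ be the standard basis of $\mathbb R^r$. Put $g_{ij}=a_i^\top v_j$, so that $y_i=\sum_j\sigma_jg_{ij}^2$. We drop the index $i$ for a generic measurement.

Let $d(U)=\min_{O\in\mathcal O(r)}\|U-XO\|_F$, and let $\bar X_U=XO$ for a minimizing $O$. Iteration (1) commutes with right multiplication by orthogonal matrices. Define
$$\ell_i(H)=a_i^\top HX^\top a_i,\qquad Q_w(H)=\sum_iw_i\ell_i(H)^2,\qquad \mathcal H=\{H\in\mathbb R^{n\times r}:X^\top H=H^\top X\}.$$
The Hessian of $f_w$ at $X$ is $2Q_w$. The orthogonal complement of $\mathcal H$ is $\{X\Omega:\Omega^\top=-\Omega\}$, and every $\ell_i$ vanishes on it. Let $\lambda_{\max}$ and $\lambda_{\min}$ be the extreme eigenvalues of $Q_w$ on $\mathcal H$, and set
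$$K(w)=\lambda_{\max}/\lambda_{\min},$$
with $K(w)=\infty$ if $\lambda_{\min}=0$. If $\bar X_U=X$, then $U-X\in\mathcal H$. If $H\in\mathcal H$ and $t$ is small, then $d(X+tH)=|t|\|H\|_F$.

For $\tau\in(0,\infty]$ put
$$\Sigma_\tau=(I+M/\tau)^{-1},\qquad Z(\tau)=\prod_{j=1}^r(1+\sigma_j/\tau)^{-1/2},\qquad N(\tau)=\sum_{i=1}^me^{-y_i/2\tau}.$$
Both $Z$ and $N$ are increasing. The eigenvalue of $\Sigma_\tau$ on $v_j$ is $\gamma_j=\tau/(\sigma_j+\tau)$. Let $\mathbb E_\tau$ denote expectation for $a\sim\mathcal N(0,\Sigma_\tau)$. Comparing densities gives
$$\mathbb E\big[e^{-y/2\tau}\phi(a)\big]=Z(\tau)\,\mathbb E_\tau\phi(a). \tag{3}$$
With $W_\tau(H)=\Sigma_\tau^{1/2}(HX^\top+XH^\top)\Sigma_\tau^{1/2}$, the Gaussian fourth moment formula gives
$$\mathbb E_\tau\,\ell(H)^2=\tfrac12\|W_\tau(H)\|_F^2+\langle H,\Sigma_\tau X\rangle^2. \tag{4}$$

### 2.2. Lemmas

We start with two known results.

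**Lemma 2.1** ([20, Theorem 5.10]). *If $q$ is a polynomial of degree at most $k$ in a Gaussian vector, then $\mathbb Eq^4\le9^k(\mathbb Eq^2)^2$.*

**Lemma 2.2** ([21, Theorem 3.1]). *Let $A_1,\dots,A_m$ be i.i.d. positive semidefinite $d\times d$ matrices with finite second moments and mean $S$. Suppose that $h>1$ and $\mathbb E(v^\top A_1v)^2\le h^2(v^\top Sv)^2$ for all $v$. Then, with probability at least $1-\delta$,*
$$\frac1m\sum_iA_i\succeq\Big(1-Ch\sqrt{\frac{d+2\log(2/\delta)}m}\Big)S.$$

The next two lemmas show that $mZ(\tau)$ is the effective sample size at scale $\tau$.

**Lemma 2.3.** *Let $mZ(\tau)\ge nr$ and $k\le r$. Let $q_H(a)$ be a polynomial in $a$ of degree at most three that depends linearly on $H\in\mathbb R^{n\times k}$. Suppose that, for all $a$ and $H$,*
$$e^{-y/2\tau}q_H(a)^2\le4\|H^\top a\|^2,\qquad \mathbb E_\tau q_H^2\le\lambda\|H\|_F^2 .$$
*Then, with probability at least $1-e^{-n}$,*
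$$\sum_ie^{-y_i/2\tau}q_H(a_i)^2\le C(\lambda+1)\,mZ(\tau)\|H\|_F^2\quad\text{for all }H.$$

*Proof.* Fix $H$ with $\|H\|_F=1$, and put $\xi=e^{-y/2\tau}q_H(a)^2/32$. Since $\Sigma_\tau\preceq I$, convexity gives $\mathbb E_\tau e^{\|H^\top a\|^2/4}\le\sqrt2$. By (3), the Cauchy–Schwarz inequality and Lemma 2.1,
$$\mathbb Ee^\xi\le1+\mathbb E\xi e^\xi\le1+\frac{Z(\tau)}{32}\mathbb E_\tau\big[q_H^2e^{\|H^\top a\|^2/8}\big]\le1+2\lambda Z(\tau).$$
Hence $\sum_i\xi_i\le2\lambda mZ(\tau)+4nr$, except with probability $e^{-4nr}$. Take a union bound over a $\frac12$-net of the unit sphere with at most $5^{nr}$ points. The square root of the sum is a seminorm in $H$, so its maximum on the sphere is at most twice its maximum on the net. ∎

**Lemma 2.4.** *With probability at least $1-Ce^{-cn}$,*
$$\Big|\log\frac{N(\tau)}{mZ(\tau)}\Big|\le\frac1{400}\qquad\text{for all }\tau\text{ with }mZ(\tau)\ge nr.$$

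*Proof.* Choose $t_0<t_1<\dots<t_S=\infty$ with $mZ(t_s)=\min\{m,e^{s/800}nr\}$. The summands of $N$ lie in $[0,1]$. By Chernoff's bound, the assertion holds at $t_s$ with $1/800$ in place of $1/400$, except with probability $2e^{-cmZ(t_s)}$. Sum over $s$, and use the monotonicity of $N$ and $Z$ between grid points. ∎

The last lemma relates $Z$ to $\Gamma$.

**Lemma 2.5.** *If $A\ge1$, $m\ge2Anr$ and $\tau\ge4A^2r^3\Gamma\sigma_r$, then $mZ(\tau)\ge Anr$.*

*Proof.* By (2), $\sigma_1\cdots\sigma_k\le(m/n)^2(\Gamma\sigma_r)^k$ for $0\le k<r$. Since $\Gamma\ge1$, this also holds for $k=r$. Expanding the product that defines $Z^{-2}$, we obtain
$$Z(\tau)^{-2}\le1+\frac{m^2}{n^2}\Big[\Big(1+\frac{\Gamma\sigma_r}\tau\Big)^r-1\Big]\le1+\frac{m^2}{2A^2n^2r^2}\le\Big(\frac m{Anr}\Big)^2.\qquad∎$$

## 3. Multiscale Exponential-type Gradient Descent Algorithm

### 3.1. Spectral Initialization

The guarantee for the one-step initialization of [1] requires at least $n\kappa^2$ measurements, which would hide part of the range of $m$ that interests us. We therefore repeat a truncated spectral step on the residuals. This is singular value projection [22] with fresh samples, as used for rank-one measurements in [23, 24], and we claim no novelty for it. It runs on measurements separate from the $m$ used in (1).

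**Algorithm 1** (Initialization).

*Input:* a tolerance $\delta\in(0,1)$ and independent batches of $m_0=\lceil Cnr^2\rceil$ measurements. The truncation level $\alpha_y$ is a large absolute constant.

1. Put $M_0=0$. Let $t_0$ be twice the mean of the observations in the first batch, and put $t_s=2^{-s}t_0$.
2. For $s=0,1,\dots$, as long as $4\sqrt r\,t_s>\delta\lambda_r(M_s)$, take a new batch and form
$$Y=M_s+\frac1{2m_0}\sum_i\xi_i\mathbf 1_{\{|\xi_i|\le\alpha_yrt_s\}}(a_ia_i^\top-I),\qquad\xi_i=y_i-a_i^\top M_sa_i .$$
Obtain $M_{s+1}$ from $Y$ by keeping the positive parts of its $r$ largest eigenvalues and setting the others to zero.

*Output:* a matrix $U_0\in\mathbb R^{n\times r}$ such that $U_0U_0^\top$ is the last $M_s$.

Here $\lambda_r$ denotes the $r$-th largest eigenvalue.

### 3.2. Multiscale Exponential-type Gradient Descent

A *system of scales* is a nonempty set $\mathcal T\subset(0,\infty)$ with at most $13r$ elements, any two of which differ by a factor of at least $2$. Its weights are
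$$w_i=\sum_{\tau\in\mathcal T}\frac{e^{-y_i/2\tau}}{\tau N(\tau)}. \tag{5}$$
For $\mathcal T=\{\alpha\bar y/2\}$ these are the weights of [1], up to a common factor. The quality of a set of scales is measured by
$$\Delta=\Delta(\mathcal T)=\max_{1\le j\le r}\ \min_{\tau\in\mathcal T}\ \max\{\sigma_j/\tau,\ \tau/\sigma_j\}.$$

Good scales can be found without knowing the spectrum. As a function of $\log\tau$, the function $\log Z$ is concave, and it bends near each $\log\sigma_j$. We locate the bends by using $N$ in place of $mZ$. The absolute constants $C_0\ge1$ and $c_2$ below are fixed in Section 5.

**Algorithm 2** (Multiscale exponential-type gradient descent).

*Input:* the measurements $(a_i,y_i)_{i\le m}$ and an initial point $U_0$.

1. Call $\tau\in2^{\mathbb Z}$ *admissible* if $N(\tau)\ge2C_0nr$. Let $\underline\tau$ be the smallest admissible number.
2. Let $\mathcal T$ consist of the admissible $\tau$ with $N(2\tau)^2\ge e^{0.04}N(\tau)N(4\tau)$.
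3. Add $\underline\tau$ to $\mathcal T$ if $N(2\underline\tau)\le0.9\cdot2^{r/2}N(\underline\tau)$.
4. Run (1) with the weights (5) and the step size $\mu=c_2/r$.

**Remark 3.1.** Step 3 detects eigenvalues that lie below every admissible scale. Jensen's inequality gives $N(\tau)\ge me^{-\bar y/2\tau}$, so only $\tau\le13\bar y$ can pass the test in Step 2. The weights are computed once, and an iteration costs the same as one of ordinary gradient descent.

## 4. Main results

From now on we assume $m\ge8C_0nr$. We begin with the initialization.

**Theorem 4.1.** *With probability at least $1-C\log(2r\kappa/\delta)e^{-cn}$, Algorithm 1 uses at most $Cnr^2\log(2r\kappa/\delta)$ measurements and returns $U_0$ with $d(U_0)\le\delta\sqrt{\sigma_r}$.*

For a system of scales $\mathcal T$, write
$$\tau_0=\min\mathcal T,\qquad R=\sqrt{\tau_0/\Delta},\qquad L=r+\log(m\Delta).$$

**Theorem 4.2.** *Let $U_0$ be independent of $a_1,\dots,a_m$. Let $\mathcal T$ be either*

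*(a) a deterministic system of scales with $mZ(\tau_0)\ge C_0nr$, or*

*(b) the set computed by Algorithm 2.*

*With probability at least $1-Ce^{-cn}-Cm^{-10}$, the following holds. The weights (5) satisfy $K(w)\le Cr\Delta$. If $d(U_0)\le cL^{-5}R$, then iteration (1) with $\mu=c_2/r$ satisfies*
$$d(U_{k+1})^2\le\Big(1-\frac{\rho}{r\Delta}\Big)d(U_k)^2\qquad\text{for all }k\ge0, \tag{6}$$
*where $\rho>0$ is an absolute constant. In case (b), $\mathcal T$ is a system of scales with*
$$\Delta\le Cr^3\Gamma,\qquad R^2\ge\frac{\sigma_r}{40r},\qquad\text{and}\qquad\Delta\le2\ \text{ if }\ mZ(\sigma_r)\ge4C_0nr. \tag{7}$$

The two theorems give a guarantee for the complete method.

**Corollary 4.3.** *Run Algorithm 1 with $\delta=c(r+\log(m\kappa))^{-6}$, and then Algorithm 2. Outside the exceptional events of Theorems 4.1 and 4.2, the method uses $m+O(nr^2\log(r\kappa\log m))$ measurements, and for every $\epsilon\in(0,1)$,*
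$$d(U_k)\le\epsilon\sqrt{\sigma_r}\qquad\text{for all }k\ge Cr^4\Gamma\log(1/\epsilon).$$
*If $mZ(\sigma_r)\ge4C_0nr$, the same holds for all $k\ge Cr\log(1/\epsilon)$.*

*Proof.* Since $\Gamma\le\kappa$, (7) gives $L\le C(r+\log(m\kappa))$. Theorem 4.1 and the bound on $R$ in (7) then show that $U_0$ meets the hypothesis of Theorem 4.2. Now iterate (6). ∎

The next theorem shows that no other weights do better, up to a power of $r$. The same is true for any smooth loss that is a sum over the equations.

**Theorem 4.4.** *With probability at least $1-e^{-n/24}$,*
$$K(w)\ge\frac{\Gamma}{256\,r}\qquad\text{simultaneously for all }w\in[0,\infty)^m.$$
*On the same event, let $F(U)=\sum_i\phi_i(\|a_i^\top U\|^2)$, where each $\phi_i$ is $C^2$ near $y_i$ and has a local minimum there. Suppose that gradient descent on $F$ with a constant step size satisfies $d(U_k)\le A\theta^kd(U_0)$ for some $A,\theta>0$, all $k$, and all $U_0$ near $X$. Then $\theta\ge1-512r/\Gamma$.*

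Finally we determine how many exponentials are needed. Let $\mathcal W_p$ be the set of weights $w_i=\sum_{s=1}^pb_se^{-y_i/2\tau_s}$, where $b_s\ge0$ and $\tau_s\in(0,\infty]$ are arbitrary. Let $\Delta_p$ be the minimum of $\Delta(\mathcal T)$ over all sets of at most $p$ positive numbers. Then
$$\Delta_1=\sqrt\kappa,\qquad\Delta_p\le\kappa^{1/2p},\qquad\Delta_r=1.$$
The middle inequality is an equality when $r=p+1$ and the spectrum is a geometric progression.

**Theorem 4.5.** *With probability at least $1-C/n-me^{-cn}$, for every $p\ge1$,*
$$cr^{-4}\max\{\Gamma,\Delta_p\}\le\inf_{w\in\mathcal W_p}K(w)\le Cr^4\max\{\Gamma,\Delta_p\}.$$
*The upper bound is achieved by a system of scales that satisfies Theorem 4.2(a) with $R^2\ge\sigma_r$.*

**Remark 4.6.** Take $\mathcal T=\{\sqrt{\sigma_1\sigma_r}\}$ in Theorem 4.2(a). This is the update rule of [1] with $\alpha=2\sqrt{\sigma_1\sigma_r}/\bar y$. It needs $O(r\sqrt\kappa\log\frac1\epsilon)$ steps as soon as $mZ(\sqrt{\sigma_1\sigma_r})\ge C_0nr$. On the other hand, (11) and (12) below show that $K(w)\ge c\kappa/r$ for every single exponential with $\tau\ge\operatorname{tr}M$. With high probability this covers all $\alpha\ge20$, as well as equal weights. The acceleration therefore cannot be seen in the range considered in [1].

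## 5. The proof of the main results

We first isolate the properties of the weights that the convergence proof uses. For a system of scales, put
$$\beta_i=\min_{\tau\in\mathcal T}\frac{y_i+\tau}{\sqrt\tau}\ \ge\ \sqrt{\tau_0}.$$

**Definition 5.1** (Regularity Condition). A system of scales is *regular* if its weights satisfy, for all $H\in\mathbb R^{n\times r}$ and all $l\le m$,

- (R1) $Q_w(H)\le C_1r\|H\|_F^2$;
- (R2) $\sum_{i\ne l}w_i\ell_i(H)^2\ge c_1\sum_{\tau\in\mathcal T}\tau^{-1}\|W_\tau(H)\|_F^2$;
- (R3) $\big\|\sum_iw_ia_ia_i^\top\big\|\le C_1/\tau_0$ and $\big\|\sum_iw_i\beta_i^2a_ia_i^\top\big\|\le C_1r^3$.

The absolute constants $c_1\le1\le C_1$ come from Lemma 5.3. We set $c_2=1/(50C_1)$, $c_3=\sqrt{c_1/(8C_1)}$ and $\rho=c_1c_2/4$.

**Lemma 5.2.** *If $\mathcal T$ is regular, then $K(w)\le2C_1r\Delta/c_1$. If, in addition,*
$$\max_i\|(U-\bar X_U)^\top a_i\|\le c_3R, \tag{8}$$
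*then $d(U-\mu\nabla f_w(U))^2\le(1-\rho/(r\Delta))\,d(U)^2$ for $\mu=c_2/r$.*

*Proof.* Let $H\in\mathcal H$, and put $B_{jk}=v_j^\top He_k$. Then $\sqrt{\sigma_j}B_{jk}=\sqrt{\sigma_k}B_{kj}$, and therefore
$$\big(v_j^\top(HX^\top+XH^\top)v_k\big)^2=(\sqrt{\sigma_k}B_{jk}+\sqrt{\sigma_j}B_{kj})^2=(\sigma_j+\sigma_k)(B_{jk}^2+B_{kj}^2).$$
It follows that
$$\|W_\tau(H)\|_F^2=2\sum_j\sigma_j\gamma_j\|P^\perp He_j\|^2+2\sum_{j,k}\gamma_j\gamma_k(\sigma_j+\sigma_k)B_{jk}^2 .$$
For $j\le k$ we have $\gamma_j\le\gamma_k\le1$. So both $\sigma_j\gamma_j$ and $\gamma_j\gamma_k(\sigma_j+\sigma_k)$ are at least $\sigma_j\gamma_j^2$. For each $j$, some $\tau\in\mathcal T$ has
$$\frac{\sigma_j\gamma_j^2}\tau=\frac{\sigma_j\tau}{(\sigma_j+\tau)^2}\ge\frac1{4\Delta}.$$
Hence (R2) gives $Q_w(H)\ge c_1\|H\|_F^2/(2\Delta)$ on $\mathcal H$. Together with (R1), this proves the first claim.

For the second claim, rotate $U$ so that $\bar X_U=X$. Put $H=U-X\in\mathcal H$, $Q=Q_w(H)$, $\ell_i=\ell_i(H)$ and $q_i=\|H^\top a_i\|^2$. The $i$-th residual is $2\ell_i+q_i$. By (8) and (R3),
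$$\sum_iw_iq_i^2\le c_3^2C_1\|H\|_F^2/\Delta\le Q/4 .$$
Consequently,
$$\langle\nabla f_w(U),H\rangle=\sum_iw_i(2\ell_i+q_i)(\ell_i+q_i)\ge\sum_iw_i\big(\ell_i^2-\tfrac54q_i^2\big)\ge Q/2.$$
For $\|V\|_F=1$, the Cauchy–Schwarz inequality, (R1) and (R3) give
$$\langle\nabla f_w(U),V\rangle=\sum_iw_i(2\ell_i+q_i)\big(\ell_i(V)+a_i^\top VH^\top a_i\big)\le\tfrac52\sqrt Q\Big(\sqrt{C_1r}+c_3R\sqrt{C_1/\tau_0}\Big).$$
Thus $\|\nabla f_w(U)\|_F^2\le25C_1rQ$, and $\|H-\mu\nabla f_w(U)\|_F^2\le\|H\|_F^2-\mu Q/2$. The lower bound on $Q$ completes the proof. ∎

**Lemma 5.3.** *Let $\mathcal S\subset(0,\infty)$ be a deterministic finite set with $mZ(\tau)\ge C_0nr$ for all $\tau\in\mathcal S$. With probability at least $1-C|\mathcal S|e^{-cn}$, every system of scales contained in $\mathcal S$ is regular.*

*Proof.* By Lemma 2.4, we may replace $N(\tau)$ by $mZ(\tau)$ in (5) at the cost of a factor $2$. We estimate the contribution of each $\tau\in\mathcal S$ and then sum over $\mathcal T$.

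For (R1), use Lemma 2.3 with $q_H=\ell(H)/\sqrt\tau$. Its pointwise hypothesis follows from $\ell(H)^2\le y\|H^\top a\|^2$. Since $\|\Sigma_\tau^{1/2}X\|^2\le\tau$, formula (4) allows the choice
$$\lambda=2+\sum_j\frac{\sigma_j\tau}{(\sigma_j+\tau)^2}.$$
The scales are separated by factors of $2$, so $\sum_{\tau\in\mathcal T}\sigma_j\tau/(\sigma_j+\tau)^2\le4$ for each $j$. The sum of $\lambda+1$ over $\mathcal T$ is therefore at most $43r$.

For (R3), use Lemma 2.3 with $k=1$. The choice $q_v=a^\top v$ has $\lambda=1$, and $\sum_{\tau\in\mathcal T}1/\tau\le2/\tau_0$. This gives the first bound. The choice $q_v=(1+y/\tau)a^\top v$ is allowed because $(1+x)^2e^{-x/2}\le4$ for $x\ge0$. It has $\lambda\le Cr^2$, since $y/\tau$ is dominated by a $\chi^2_r$ variable under $\mathbb E_\tau$. The second bound now follows from
$$w_i\beta_i^2\le\sum_{\tau\in\mathcal T}\frac{e^{-y_i/2\tau}(1+y_i/\tau)^2}{N(\tau)}.$$

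For (R2), split the indices into two fixed sets, each of size at least $m/3$. On each set, apply Lemma 2.2 to the quadratic forms $H\mapsto e^{-y_i/2\tau}\ell_i(H)^2$, with $d=nr$ and $\delta=e^{-n}$. By (3) and Lemma 2.1,
$$\mathbb E\big[e^{-y/\tau}\ell(H)^4\big]\le81Z(\tau)\big(\mathbb E_\tau\ell(H)^2\big)^2,$$
so we may take $h=9/\sqrt{Z(\tau)}$. If $C_0$ is large enough, (4) shows that the sum over each set is at least $mZ(\tau)\|W_\tau(H)\|_F^2/12$. Deleting the index $l$ leaves one of the two sets intact. ∎

We next check the scales chosen by the algorithm.

**Lemma 5.4.** *There is a deterministic set $\mathcal S$ as in Lemma 5.3, with $|\mathcal S|\le Cr$, such that on the event of Lemma 2.4 the set $\mathcal T$ of Algorithm 2 is a system of scales, lies in $\mathcal S$, and satisfies (7).*

*Proof.* By Lemma 2.4 and monotonicity, every admissible $\tau$ has $mZ(\tau)\ge C_0nr$. Also, every dyadic $\tau$ with $mZ(\tau)\ge4C_0nr$ is admissible. With $z=C_0nr/m\le1/8$, we obtain
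$$Z(\underline\tau)\ge z,\qquad Z(\underline\tau/2)<4z. \tag{9}$$
The function $Z^{-2}-1$ at least doubles when $\tau$ is halved, and $(4z)^{-2}-1\ge\frac3{64}z^{-2}$. Hence at most six dyadic numbers satisfy (9). Lemma 2.5 gives $\underline\tau\le Cr^3\Gamma\sigma_r$. If $Z(\sigma_r)\ge4z$, then $\underline\tau<2\sigma_r$.

For Step 2, put $x_j=\sigma_j/2\tau$ and
$$\psi(\tau)=\log\frac{Z(2\tau)^2}{Z(\tau)Z(4\tau)}=\frac12\sum_j\log\Big(1+\frac{x_j}{2(1+x_j)^2}\Big)\ge0.$$
For admissible $\tau$, replacing $Z$ by $N$ changes $\psi$ by at most $0.01$. If $\tau\le\sigma_j<2\tau$, then $\psi(\tau)\ge\frac12\log\frac{10}9>0.05$. So every eigenvalue $\sigma_j\ge\underline\tau$ lies within a factor $2$ of a selected scale.

Conversely, a selected scale has $\psi(\tau)\ge0.03$. The sum of $\psi$ over $2^{\mathbb Z}$ telescopes to $\frac r2\log2$, so at most $12r$ dyadic numbers have this property. Since $\psi(\tau)\le r\tau/2\sigma_r$, each of them is at least $0.06\,\sigma_r/r$.

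For Step 3, note that
$$2^{-r}\frac{Z(2\underline\tau)^2}{Z(\underline\tau)^2}=\prod_j\frac{\underline\tau+\sigma_j}{2\underline\tau+\sigma_j}\ \ge\ 1-\frac{r\underline\tau}{\sigma_r}.$$
If $\sigma_r<\underline\tau$, the product is at most $2/3$, and $\underline\tau$ is added. If $\underline\tau$ is added, the product is at most $0.82$, so $\underline\tau\ge0.18\,\sigma_r/r$.

Thus $\mathcal T$ is a system of scales with $\Delta\le\max\{2,\underline\tau/\sigma_r\}$ and $\tau_0\ge\max\{\underline\tau,0.06\,\sigma_r/r\}$. This proves (7). For $\mathcal S$, take the dyadic $\tau$ with $Z(\tau)\ge z$ that satisfy either (9) or $\psi(\tau)\ge0.03$. ∎

It remains to verify (8) along the trajectory. Put $T=\lceil2r\Delta L/\rho\rceil$. The following proposition is proved in the Appendix.

**Proposition 5.5.** *Let $U_0$ be deterministic, and let $\mathcal T$ be determined by $y_1,\dots,y_m$. Outside an event of probability $Cm^{-10}$, the following holds. If $\mathcal T$ is a regular system of scales and $d(U_0)\le cL^{-5}R$, then $U_0,\dots,U_T$ satisfy (8).*

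*Proof of Theorem 4.2.* Condition on $U_0$. By Lemmas 5.3 and 5.4, with probability at least $1-Ce^{-cn}$ the set $\mathcal T$ is regular, and (7) holds in case (b). Lemma 5.2 then bounds $K(w)$.

Proposition 5.5 and Lemma 5.2 give (6) for $k\le T$. Hence $d(U_T)\le e^{-L}d(U_0)\le d(U_0)/m$. Except with probability $m^{-10}$, we also have $\max_i\|a_i\|\le C\sqrt m$. Then every $U$ with $d(U)\le d(U_0)/m$ satisfies (8), and (6) follows for all $k$ by induction. ∎

We turn to the lower bounds. The idea is that few equations are much more sensitive to the last column of $X$, relative to the other columns, than a typical equation is. We test the Hessian on directions that these few equations do not see.

*Proof of Theorem 4.4.* The first assertion is trivial if $\Gamma=1$. Otherwise let $k<r$ attain the maximum in (2), and put $t=\Gamma\sigma_r/64$. Let $V_k$ be the volume of the unit ball in $\mathbb R^k$. Condition on $g_r$, and bound the density of $(g_1,\dots,g_k)$ by $(2\pi)^{-k/2}$. This gives
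$$\mathbb P(y\le tg_r^2)\le\frac{V_k\,\mathbb E|g_r|^k}{(2\pi)^{k/2}}\cdot\frac{t^{k/2}}{\sqrt{\sigma_1\cdots\sigma_k}}=\Big(\frac1\pi\int_0^\pi\sin^ku\,du\Big)\frac n{8^km}\le\frac n{8m}.$$
By Chernoff's bound, the set $I=\{i:y_i\le tg_{ir}^2\}$ has at most $n/4$ elements, except with probability $e^{-n/24}$.

On this event, the orthogonal complement of $\{v_1,\dots,v_r\}\cup\{a_i:i\in I\}$ has dimension at least $n/4$. Let $(u_s)$ be an orthonormal basis of it. Each $u_se_r^\top$ is a unit vector in $\mathcal H$. For any $w\ge0$, we therefore have
$$\frac n4\lambda_{\min}\le\sum_sQ_w(u_se_r^\top)\le\sum_{i\notin I}w_i\sigma_rg_{ir}^2\|a_i\|^2\le\frac{\sigma_r}t\sum_iw_iy_i\|a_i\|^2 .$$
The last sum is the trace of $Q_w$, so
$$\sum_iw_iy_i\|a_i\|^2\le nr\lambda_{\max}. \tag{10}$$
It follows that $K(w)\ge t/(4r\sigma_r)=\Gamma/(256r)$.

For the second assertion, $X$ is a critical point of $F$ with Hessian $4Q_w$, where $w_i=\phi_i''(y_i)\ge0$. Let $H\in\mathcal H$ be a unit eigenvector of $Q_w$ with eigenvalue $\lambda$, and start from $U_0=X+uH$. For fixed $k$ and $u\to0$,
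$$U_k=X+u(1-4\mu\lambda)^kH+o(u).$$
Since $d$ is $1$-Lipschitz, this gives $|1-4\mu\lambda|^k\le A\theta^k$ for all $k$. Thus $\theta\ge|1-4\mu\lambda|$ for both extreme eigenvalues, which implies $\theta\ge1-2/K(w)$. ∎

*Proof of Theorem 4.5.* For the upper bound, put $D=\max\{\Delta_p,4C_0^2r^3\Gamma\}$, and take $D\sigma_r$ as the first scale. After choosing a scale $\tau$, let $\sigma$ be the smallest eigenvalue exceeding $D\tau$, if there is one, and take $D\sigma$ as the next scale.

The eigenvalues used in this construction differ pairwise by factors greater than $D^2\ge\Delta_p^2$. So there are at most $\min\{p,r\}$ of them. The resulting system has $\Delta\le D$ and $R^2\ge\sigma_r$. Lemmas 2.5, 5.3 and 5.2 give $K(w)\le CrD$. At most $r$ different systems occur as $p$ varies, so a union bound covers all $p$.

For the lower bound, write $S_\tau(\phi)=\sum_ie^{-y_i/2\tau}\phi(a_i)$. Choose $t_0<t_1<\cdots$, ending at $\infty$, with $mZ(t_s)=\min\{m,2^snr\}$. Let $\phi$ be one of $y,y^2,g_1^4,\dots,g_r^4$. Each satisfies $\mathbb E_\tau\phi^2\le C(\mathbb E_\tau\phi)^2$. By (3) and Chebyshev's inequality, $S_{t_s}(\phi)$ is within a factor $2$ of its mean, except with probability $C/(mZ(t_s))$. Summed over $s$ and $\phi$, these probabilities total at most $C/n$.

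Each $\gamma_j$ increases with $\tau$, and $Z^2=\prod_j\gamma_j$. So each $\gamma_j$ changes by a factor at most $4$ between consecutive grid points. By monotonicity, $S_\tau(\phi)$ is therefore within an absolute constant factor of $mZ(\tau)\mathbb E_\tau\phi$ for all $\tau\ge t_0$.

Put $\tilde\tau=\min\{\sigma_1,\max\{\tau,t_0\}\}$ and $\varrho_j(\tau)=\sigma_jS_\tau(g_j^4)/S_\tau(y)$. For $\tau\ge t_0$,
$$\frac{\tilde\tau}2\le\mathbb E_\tau y=\sum_j\sigma_j\gamma_j\le r\tilde\tau,\qquad\sigma_j\mathbb E_\tau g_j^4=3\sigma_j\gamma_j^2\le3\min\Big\{\sigma_j,\frac{\tilde\tau^2}{\sigma_j}\Big\}.$$
Hence
$$\varrho_j(\tau)\le C\min\{\sigma_j/\tilde\tau,\ \tilde\tau/\sigma_j\}\qquad(\tau\ge t_0). \tag{11}$$

The ratio $S_\tau(y^2)/S_\tau(y)$ increases with $\tau$, because its derivative with respect to $-1/(2\tau)$ is a variance. Also $\sigma_jg_j^4\le y^2/\sigma_j$ and $\mathbb E_\tau y^2\le3(\mathbb E_\tau y)^2$. Using Lemma 2.5 for the second estimate, we obtain for $\tau<t_0$
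$$\varrho_j(\tau)\le\frac{S_{t_0}(y^2)}{\sigma_jS_{t_0}(y)}\le\frac{Cr\tilde\tau}{\sigma_j},\qquad\frac{\tilde\tau}{\sigma_j}\le\frac{t_0}{\sigma_r}\le4r^3\Gamma.$$

Except with probability $me^{-cn}$, all $\|a_i\|^2\ge n/2$. Let $w\in\mathcal W_p$ have scales $\tau_1,\dots,\tau_p$ and $K=K(w)<\infty$. Since $v_je_j^\top\in\mathcal H$, (10) gives
$$\sigma_j\sum_iw_ig_{ij}^4=Q_w(v_je_j^\top)\ge\frac{\lambda_{\max}}K\ge\frac1{2rK}\sum_iw_iy_i .$$
Both ends of this chain are linear in $w$ once $K$ is fixed. Therefore
$$\max_{s\le p}\varrho_j(\tau_s)\ge\frac1{2rK}\qquad\text{for every }j. \tag{12}$$
By the bounds on $\varrho_j$, each $\sigma_j$ lies within a factor $\max\{Cr^2K,4r^3\Gamma\}$ of one of $\tilde\tau_1,\dots,\tilde\tau_p$. Theorem 4.4 gives $\Gamma\le256rK$, so $\max\{\Gamma,\Delta_p\}\le Cr^4K$. ∎

## 6. Examples

In this section $r$ is fixed, and $\asymp$ hides constants that depend on $r$.

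**Example 6.1.** Let $r=2$ and $\sigma_2\ll\tau\ll\sigma_1$, and let $v$ be a unit vector orthogonal to $v_1,v_2$. By (4), the values of $\tau^{-1}\mathbb E_\tau\ell(H)^2$ at $H=ve_1^\top$, $ve_2^\top$ and $v_1e_1^\top$ are approximately
$$1,\qquad\sigma_2/\tau,\qquad3\tau/\sigma_1 .$$
Lowering $\tau$ helps to find the direction of the weak column, but it hinders finding the length of the strong one. The two effects balance at $\tau\asymp\sqrt{\sigma_1\sigma_2}$, and a second scale removes the conflict. Our theorems give the following table.

| Weights | Order of the best $K(w)$ | No further gain beyond |
|---|---|---|
| one exponential | $\max\{\sqrt\kappa,\ \kappa n^2/m^2\}$ | $m\asymp n\kappa^{1/4}$ |
| two exponentials | $\max\{1,\ \kappa n^2/m^2\}$ | $m\asymp n\kappa^{1/2}$ |
| arbitrary nonnegative | $\max\{1,\ \kappa n^2/m^2\}$ | $m\asymp n\kappa^{1/2}$ |

**Example 6.2.** If $k<r$ eigenvalues equal $\sigma_1$ and the others equal $\sigma_r$, then $\Gamma=\max\{1,\kappa(n/m)^{2/k}\}$. For a general spectrum, weights with bounded $K(w)$ exist exactly when $m$ is at least of order
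$$n\prod_{j=1}^r(\sigma_j/\sigma_r)^{1/2}\ \le\ n\kappa^{(r-1)/2}.$$
For $r\le5$, the sample size of order $n\kappa^2$ assumed in [1] is thus already enough for a rate independent of $\kappa$. The sample size assumed in [5] is enough for $r\le8$.

**Example 6.3.** The effect depends on the measurements having rank one. Suppose instead that $y_i=\langle A_i,M\rangle$, where the $A_i$ come from the Gaussian orthogonal ensemble and $m\le e^{cn}$. The trace of $\sum_iw_i\langle A_i,HX^\top\rangle^2$ over the directions $H=ve_j^\top$ with $Pv=0$ equals $\sigma_j\sum_iw_i\|P^\perp A_iv_j\|^2$. With high probability, all the numbers $\|P^\perp A_iv_j\|^2$ agree within a factor $2$. Comparing $j=1$ with $j=r$ gives $K(w)\ge\kappa/2$ for all nonnegative weights.

## 7. Appendix

### 7.1. Proof of Theorem 4.1

By Bernstein's inequality, $\operatorname{tr}M\le t_0\le3\operatorname{tr}M$, except with probability $2e^{-cn}$. We prove by induction that $E=M-M_s$ satisfies $\|E\|\le t_s$.

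Condition on the earlier batches. The residual $\xi=a^\top Ea$ satisfies $\frac12\mathbb E[\xi(aa^\top-I)]=E$. Since $E$ has rank at most $2r$, we have $|\xi|\le t_s\zeta$ for a $\chi^2_{2r}$ variable $\zeta$. For a unit vector $v$, truncation changes the mean of $\xi((a^\top v)^2-1)$ by at most
$$\sqrt2\,t_s\big(\mathbb E\zeta^2\mathbf 1_{\{\zeta>\alpha_yr\}}\big)^{1/2}\le Ct_s\big(2^re^{-\alpha_yr/8}\big)^{1/2}\le t_s/4,$$
provided $\alpha_y$ is large.

The truncated variable has sub-exponential norm at most $Crt_s$. By Bernstein's inequality and a $\frac14$-net of the sphere, its empirical mean is within $t_s/4$ of its expectation for all unit $v$, except with probability $2e^{-n}$. Hence $\|Y-M\|\le t_s/4$. Weyl's inequality gives $\|M_{s+1}-Y\|\le\|Y-M\|$, so $\|M_{s+1}-M\|\le t_{s+1}$.

We now have $|\lambda_r(M_s)-\sigma_r|\le t_s$. The algorithm therefore stops no later than the first $s$ with $t_s\le\delta\sigma_r/(8\sqrt r)$, which is at most $C\log(2r\kappa/\delta)$. When it stops, $t_s\le\delta\sigma_r/(3\sqrt r)$. By [25, Lemma 5.4], every $U\in\mathbb R^{n\times r}$ satisfies
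$$d(U)^2\le\frac{\|UU^\top-M\|_F^2}{2(\sqrt2-1)\sigma_r}.$$
Since $\|M_s-M\|_F^2\le2rt_s^2$, we conclude that $d(U_0)^2\le\delta^2\sigma_r$. ∎

### 7.2. Proof of Proposition 5.5

We use leave-one-out sequences, as in [5, 26]. To avoid losing a power of $\Delta$ in the sample size, we compare whole trajectories of a truncated iteration in a time-weighted norm. Norms of this kind are standard for parabolic equations [27].

Rotate $U_0$ so that $H_0=U_0-X$ has norm $d_0=d(U_0)$. Condition on $Pa_1,\dots,Pa_m$. This fixes $\mathcal T$, which we may assume is a system of scales, as well as the $w_i$ and $\beta_i$. The vectors $P^\perp a_i$ remain independent standard Gaussian vectors in the range of $P^\perp$.

Put $\nu_i=\mu w_i$, $z_i=X^\top a_i$ and $B=C_1\mu/\tau_0$, and define
$$JH=\big(\sqrt{2\nu_i}\,\ell_i(H)\big)_{i\le m},\qquad J^*b=\sum_i\sqrt{2\nu_i}\,b_i\,a_iz_i^\top .$$
If $\mathcal T$ is regular, then
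$$\|J\|\le1,\qquad\Big\|\sum_i\nu_ia_ia_i^\top\Big\|\le B,\qquad\Big\|\sum_i\nu_i\beta_i^2a_ia_i^\top\Big\|\le r^2. \tag{13}$$
Let $\eta=c_4L^{-3/2}R$, where $c_4$ is a small absolute constant. Since $T\le Cr\Delta L$ and $r\le L$, we have
$$\log(2T)\le CL,\qquad\varepsilon:=\eta\sqrt{BT}\le Cc_4/L,\qquad\eta\sqrt T\le\sqrt{\tau_0}\le\beta_i. \tag{14}$$

**Step 1: the truncated sequences.** Given $H$, let $\hat h_i$ be the projection of $H^\top a_i$ onto the ball of radius $\eta$ about the origin. Let $\hat\ell_{ik}$ be the projection of $\ell_i(H)$ onto $[-\eta\beta_i/\sqrt{k+1},\,\eta\beta_i/\sqrt{k+1}]$. Define
$$\Phi_k(H)=(I-J^*J)H-J^*b(H)-F_k(H),$$
where
$$b(H)_i=\sqrt{\nu_i/2}\,\|\hat h_i\|^2,\qquad F_k(H)=\sum_i\nu_i\big(2\hat\ell_{ik}+\|\hat h_i\|^2\big)a_i\hat h_i^\top .$$
If none of the projections changes its argument, then $\Phi_k(H)=H-\mu\nabla f_w(X+H)$.

Let $H_{k+1}=\Phi_k(H_k)$. Define $J^{(l)}$ and $H_k^{(l)}$ in the same way, from the same $H_0$, with $\nu_l$ replaced by $0$. Then $H_k^{(l)}$ is independent of $P^\perp a_l$.

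For a fixed matrix $G$, Gaussian concentration gives $\mathbb P(\|GP^\perp a_l\|>(1+u)\|G\|_F)\le e^{-u^2/2}$. There are at most $e^{CL}$ triples $(l,k,\tau)$ with $l\le m$, $k\le T$ and $\tau\in\mathcal T$. We combine a union bound over these with the unconditional $\chi_r^2$ tail bound for $\|Pa_l\|^2$. Outside an event of probability $Cm^{-10}$, all such triples satisfy
$$\begin{gathered}\|Pa_l\|\le C\sqrt L,\qquad\|H_k^{(l)\top}a_l\|\le C\sqrt L\,\|H_k^{(l)}\|_F,\\ \|W_\tau(H_k^{(l)})P^\perp a_l\|\le C\sqrt L\,\|W_\tau(H_k^{(l)})\|_F.\end{gathered} \tag{15}$$
From now on, assume (15) and that $\mathcal T$ is regular. The rest of the proof is deterministic.

**Step 2: a linear estimate.** For a sequence $D=(D_k)_{k\le T}$ of matrices, and a sequence $x=(x_k)_{k<T}$ of vectors or matrices, put
$$[D]=\max_{k\le T}\big(\|D_k\|_F+\sqrt{k+1}\,\|JD_k\|\big),\qquad|x|_*=\max_{k<T}\sqrt{k+1}\,\|x_k\|_F .$$
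We claim that, if $D_{k+1}=(I-J^*J)D_k+J^*b_k+F_k$ for $k<T$, then
$$[D]\le C\big(\|D_0\|_F+L|b|_*+\sqrt T\,|F|_*\big). \tag{16}$$
Put $A=I-J^*J$. Since $x(1-x)^j\le1/(j+1)$ on $[0,1]$,
$$\|A^j\|\le1,\qquad\|JA^j\|=\|A^jJ^*\|\le\frac1{\sqrt{j+1}},\qquad\|JA^jJ^*\|\le\frac1{j+1}.$$
Insert these bounds in $D_k=A^kD_0+\sum_{j<k}A^{k-1-j}(J^*b_j+F_j)$. The claim follows from
$$\sum_{j<k}\frac1{\sqrt{j+1}}\le2\sqrt T,\qquad\sum_{j<k}\frac1{\sqrt{(k-j)(j+1)}}\le C,\qquad\sum_{j<k}\frac1{(k-j)\sqrt{j+1}}\le\frac{C\log(2T)}{\sqrt{k+1}}.$$

**Step 3: stability.** Let $D=H-H'$. The projections are $1$-Lipschitz, so
$$\|b(H)-b(H')\|\le\sqrt{2B}\,\eta\|D\|_F .$$
Moreover, $F_k(H)-F_k(H')=\sum_i\nu_ia_ix_i^\top$ with
$$\|x_i\|\le2\eta|\ell_i(D)|+\Big(\frac{2\eta\beta_i}{\sqrt{k+1}}+3\eta^2\Big)\|D^\top a_i\| .$$
By (13), $\|\sum_i\nu_ia_ix_i^\top\|_F^2\le B\sum_i\nu_i\|x_i\|^2$. Using (13) again, we obtain
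$$\|F_k(H)-F_k(H')\|_F\le\sqrt B\,\eta\Big(\sqrt2\|JD\|+\frac{2r\|D\|_F}{\sqrt{k+1}}+3\eta\sqrt B\|D\|_F\Big).$$

Now suppose that $H'_{k+1}=\Phi_k(H'_k)+J^*b'_k+F'_k$, and apply (16) to $D_k=H_k-H'_k$. The nonlinear terms contribute at most $C\varepsilon(L+r+\varepsilon)[D]$. By (14), this is at most $[D]/2$ when $c_4$ is small. Hence
$$[H-H']\le C\big(\|H_0-H_0'\|_F+L|b'|_*+\sqrt T\,|F'|_*\big). \tag{17}$$
Since $\Phi_k(0)=0$, we get $[H]\le Cd_0$. The bounds (13) remain true when $\nu_l$ is replaced by $0$, so the same argument gives
$$\|H_k^{(l)}\|_F+\sqrt{k+1}\,\|J^{(l)}H_k^{(l)}\|\le Cd_0\qquad(k\le T). \tag{18}$$

**Step 4: the omitted equation.** Fix $l$, and let $\tau\in\mathcal T$ attain the minimum in the definition of $\beta_l$. Write $W=W_\tau(H_k^{(l)})$ and $\xi=\Sigma_\tau^{-1/2}a_l$. Then
$$2\ell_l(H_k^{(l)})=\xi^\top W\xi,\qquad P^\perp WP^\perp=0,\qquad P^\perp\xi=P^\perp a_l,\qquad\|P\xi\|^2=\|Pa_l\|^2+y_l/\tau .$$
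By (15),
$$2|\ell_l(H_k^{(l)})|\le\|W\|_F\|P\xi\|^2+2\|P\xi\|\,\|WP^\perp a_l\|\le CL\beta_l\,\tau^{-1/2}\|W\|_F .$$
By (R2), $\tau^{-1/2}\|W\|_F\le C\sqrt r\,\|J^{(l)}H_k^{(l)}\|$. Together with (15) and (18), this gives
$$|\ell_l(H_k^{(l)})|\le\frac{CL^{3/2}\beta_ld_0}{\sqrt{k+1}},\qquad\|H_k^{(l)\top}a_l\|\le C\sqrt L\,d_0 . \tag{19}$$

**Step 5: restoring that equation.** The sequence $H^{(l)}$ satisfies the perturbed recursion of Step 3. The vector $b'_k$ is supported on the coordinate $l$, and
$$(b'_k)_l=\sqrt{\nu_l/2}\,\big(2\ell_l+\|\hat h_l\|^2\big),\qquad F'_k=\nu_l\big(2\hat\ell_{lk}+\|\hat h_l\|^2\big)a_l\hat h_l^\top ,$$
with all quantities evaluated at $H_k^{(l)}$. By (19), $\|\hat h_l\|^2\le C\eta\sqrt L\,d_0$. Hence (14) and (19) give, for $k<T$,
$$\sqrt{k+1}\,\big(2|\ell_l|+\|\hat h_l\|^2\big)\le CL^{3/2}\beta_ld_0 .$$
Since $\nu_l\|a_l\|^2\le B$ and $\varepsilon\le1$, both $|b'|_*$ and $\sqrt T\,|F'|_*$ are at most $CL^{3/2}\sqrt{\nu_l}\,\beta_ld_0$. For $D=H-H^{(l)}$, estimate (17) now yields
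$$[D]\le CL^{5/2}\sqrt{\nu_l}\,\beta_ld_0 .$$
We have $|\ell_l(D_k)|\le\|JD_k\|/\sqrt{2\nu_l}$, and (13) gives $\sqrt{\nu_l}\,\beta_l\|a_l\|\le r$. Adding (19), we conclude that, for all $l\le m$ and $k\le T$,
$$|\ell_l(H_k)|\le\frac{CL^{5/2}\beta_ld_0}{\sqrt{k+1}},\qquad\|H_k^\top a_l\|\le CL^{7/2}d_0 .$$

If $d_0\le cL^{-5}R$ with $c$ small enough, then $CL^{7/2}d_0\le\eta$. No projection then changes its argument along $(H_k)$, and by induction $H_k=U_k-X$ for all $k\le T$.

Finally, $\|X-\bar X_{U_k}\|_F\le2\|H_k\|_F\le Cd_0$, and the columns of $X-\bar X_{U_k}$ lie in the range of $P$. By (15),
$$\|(U_k-\bar X_{U_k})^\top a_l\|\le\eta+C\sqrt L\,d_0\le2\eta\le c_3R .$$
This is (8). ∎
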